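# Optimal Slot-by-Slot Billing for Autonomous Demand Side Management: A Common Marginal Price Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how efficient selfish energy scheduling can be when the cost of each time slot must be paid exactly by the consumers who use it. The standard scheme, instantaneous load billing, has a price of anarchy of at least $((1+\sqrt{b+1})/2)^{b+1}$ for prices of degree $b$. We show that this super-exponential loss is avoidable. For every polynomial price with nonnegative coefficients, we construct nonnegative, convex and budget-balanced bills under which all consumers in a slot face the same marginal price. The price of anarchy then equals the classical value for infinitesimal consumers, which is $4/3$ for affine prices and $(1+o(1))\,b/\ln b$ in general. No convex slot-by-slot scheme does better, and the same scheme is optimal for every class of such prices that is closed under changes of units. We also give an asymptotically optimal variant for non-integer exponents and two distributed scheduling algorithms.

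## I. Introduction

In autonomous demand side management (DSM), the provider influences consumption through the bills. Two schemes dominate the literature. Total load billing [1] divides the daily cost in proportion to daily energy. Its equilibria are socially optimal, but peak and off-peak users pay alike. Instantaneous load billing (ILB) [2], [3] divides the cost of each slot in proportion to the loads in that slot, which is fairer but less efficient.

Chen, Li, Louie and Vucetic [3] studied ILB with prices $a_hL^{b_h}+c_h$. They observed nearly optimal equilibria in simulations and left the price of anarchy (PoA) for future work. Later work bounded it for affine prices [4] and analyzed large populations [5].

ILB defines an atomic splittable congestion game. For such games, Roughgarden and Schoppmann [6] showed that the PoA is $3/2$ for affine prices and $((1+\sqrt{b+1})/2)^{b+1}$ for degree $b\ge2$. With infinitesimal consumers it is only [7]

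$$\alpha_b=\Big(\min_{y\ge0}\,(1-y+y^{b+1})\Big)^{-1}=\Big(1-b(b+1)^{-\frac{b+1}{b}}\Big)^{-1}\sim\frac b{\ln b}.\tag{1}$$

The gap arises because large and small consumers in one slot see different marginal prices.

It is natural to ask whether another division of the slot cost closes this gap. For indivisible demands it does not. The Shapley value is optimal among the local rules that guarantee pure equilibria, and its PoA is $b^{\Theta(b)}$ [8]. For divisible demands, sharing rules have been compared in the model with elastic demand and a surplus objective [9]–[11]. To our knowledge, the best rule for divisible demands of fixed total was not known. Our contributions are the following.

**(1)** We construct *common marginal price billing* (CMPB). It recovers the cost of every slot exactly, at every load profile, and gives all users of the slot the same marginal price. The price is an explicit expectation over a planar random walk.

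**(2)** We prove that CMPB minimizes the PoA among all convex slot-by-slot schemes, simultaneously for all scale-invariant classes of polynomial prices. For degree $b$ the optimum is exactly $\alpha_b$. The result extends to atomic splittable congestion games on arbitrary networks.

**(3)** For the real exponents allowed in [3], we give a variant that is optimal up to a factor $1+o(1)$ as the largest exponent grows.

**(4)** We give scheduling algorithms with and without a central unit. Neither restricts the degree, whereas the analysis in [3] needs $b_h<3+4/(N-1)$.

***Notations*:** A vector $\mathbf x\in\mathbb R_+^N$ lists the loads in one slot, and $L=\sum_nx_n$. We write $\partial_n$ and $\partial_n^-$ for the partial and left partial derivatives in coordinate $n$, and $[\cdot]_{\mathcal K}$ for projection onto $\mathcal K$. The polynomial $G_d(\mathbf z)=\sum_{|\nu|=d}\mathbf z^\nu$ is the sum of all monomials of degree $d$.

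Section II introduces the scheme and Section III proves its optimality. Sections IV and V give the algorithms, Section VI evaluates the bounds, and Section VII concludes.

## II. System Model

### A. Energy Consumption Model

As in [3], there are $N$ consumers and $H$ slots. Consumer $n$ chooses $\mathbf q_n$ from the nonempty set

$$\mathcal Q_n=\Big\{\mathbf q_n\in\mathbb R_+^H:\ \sum\nolimits_hq_n^h=E_n,\ \ q_n^{h,\min}\le q_n^h\le q_n^{h,\max}\Big\}.$$

Let $\mathbf q^h=(q_n^h)_{n=1}^N$ and $q_\Sigma^h=\sum_nq_n^h$. Slot $h$ has price $p_h(L)$ and cost $C_h(L)=Lp_h(L)$. The total cost is $\mathcal C(\mathbf q)=\sum_hC_h(q_\Sigma^h)$, with minimum $\mathcal C^*$.

Except in Section III-C, a *price* is a nonconstant polynomial with nonnegative coefficients. A nonempty class $\mathcal P$ of prices is *scale-invariant* if it contains $wp(sL)$ whenever $p\in\mathcal P$ and $w,s>0$.

### B. Slot-by-Slot Billing

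The provider knows $N$ and all the prices, but not the sets $\mathcal Q_n$. From this information it chooses functions $\xi_n^h:\mathbb R_+^N\to\mathbb R_+$ and charges $\mathcal B_n=\sum_h\xi_n^h(\mathbf q^h)$. The scheme is *admissible* if the following hold in every slot.

- **(A1)** The cost is recovered exactly: $\sum_n\xi_n^h(\mathbf x)=C_h(L)$.
- **(A2)** Only users pay: $\xi_n^h(\mathbf x)=0$ if $x_n=0$.
- **(A3)** Each $\xi_n^h$ is continuous, and is convex in $x_n$.

Neither symmetry nor differentiability is required. ILB is the admissible scheme $\xi_n^h=x_np_h(L)$.

### C. Common Marginal Price Billing

Given $\mathbf x$, let $\phi_1,\dots,\phi_N$ be independent uniform angles, and put

$$z_n=\sqrt{x_n}\,e^{i\phi_n},\qquad S=z_1+\dots+z_N.$$

Define $m_1=1$ and, for integers $d\ge2$,

$$m_d(\mathbf x)=d\;\mathbb E\big[G_d(\mathbf z)\,\bar S^{\,d-1}/S\big],\tag{2}$$

where the integrand is $0$ if $S=0$. For a slot with cost $C(L)=\sum_{d\ge1}a_dL^d$, CMPB sets

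$$m=\sum\nolimits_da_dm_d,\qquad \xi_n(\mathbf x)=\int_0^{x_n}m(t,\mathbf x_{-n})\,dt.\tag{3}$$

Thus $\partial_n\xi_n=m$ for every $n$. We write $m^h$ for this marginal price in slot $h$.

**Proposition 1.** *The function $m$ is real, continuous and nondecreasing in every coordinate, and*

$$p(L)\le m(\mathbf x)\le C'(L).\tag{4}$$

*CMPB is admissible. It is the only admissible scheme in which all the derivatives $\partial_n\xi_n$ in a slot equal one continuous function.*

*Proof:* Appendix A.

**Proposition 2.** *CMPB is symmetric in the consumers and has the following properties.*

1. *Any group with total load $L'$ in a slot pays between $C(L')$ and $C(L)-C(L-L')$.*
2. *If $x_n\ge x_k$, then $\xi_n\ge\xi_k$.*
3. *As $\max_kx_k/L\to0$, the ratio $\xi_n/(x_np(L))$ tends to $1$, uniformly over the users of the slot.*

*Proof:* Appendix B.

**Remark 1.** For $C=L^2$ and two consumers with $x_1\ge x_2$, we get $m=2x_1$, $\xi_1=x_1^2+x_2^2$ and $\xi_2=2x_1x_2$. The larger consumer pays more in total but less per unit. Property 1 shows that no group pays less than it would alone. Property 3 shows that CMPB reduces to ILB when all consumers are small.

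## III. Game Formulation and Analysis

### A. Game Formulation

An admissible scheme defines a game.

- *Players:* the consumers.
- *Actions:* schedules $\mathbf q_n\in\mathcal Q_n$.
- *Costs:* the bills $\mathcal B_n$.

A game with compact convex action sets and continuous costs that are convex in the player's own action has a Nash equilibrium (NE) [12]. Hence an NE always exists. The PoA of a scheme on a class $\mathcal P$ is the supremum of $\mathcal C(\mathbf q)/\mathcal C^*$ over all NEs of all instances with prices in $\mathcal P$ and positive total demand.

### B. Price of Anarchy Analysis

Define

$$\rho(\mathcal P)=\sup\frac{C_1(X_1)+C_2(X_2)}{C_1(X_1-\Delta)+C_2(X_2+\Delta)},\tag{5}$$

where the supremum is over $p_1,p_2\in\mathcal P$, $X_1>0$, $X_2\ge0$ and $0\le\Delta\le X_1$ with $p_1(X_1)\le C_2'(X_2)$. Our main result is that this two-slot quantity is the best achievable PoA.

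**Proposition 3.** *Let $\mathcal P$ be scale-invariant. The PoA of CMPB on $\mathcal P$ equals $\rho(\mathcal P)$. The PoA of every admissible scheme on $\mathcal P$ is at least $\rho(\mathcal P)$.*

*Proof:* Appendix C.

To evaluate (5), we use the following extension of the inequality behind [7].

**Lemma 1.** *If $p$ has degree at most $b$, $X,Y\ge0$ and $p(X)\le\mu\le C'(X)$, then*

$$C(X)\le\alpha_b\,[\,C(Y)+\mu(X-Y)\,].$$

**Proposition 4.** *Let $b\ge1$ be an integer.*

1. *If the prices in $\mathcal P$ have degree at most $b$ and include all $aL^b+c$ with $a>0$ and $c\ge0$, then $\rho(\mathcal P)=\alpha_b$.*
2. *If $\mathcal P=\{aL^b:a>0\}$, then*

$$\rho(\mathcal P)=\max_{0\le w\le1}\Big(1-\frac{bw}{b+1}\Big)\Big(1-w+w(b+1)^{1/b}\Big)^b.$$

*Proof:* Both statements are proved in Appendix D.

**Remark 2.** The upper bound in Proposition 3 uses only the convexity of the sets $\mathcal Q_n\subset\mathbb R_+^H$. CMPB is therefore also optimal for general atomic splittable congestion games, including network routing. The lower bound needs both (A1) and (A2). The incremental bill $C(L)-C(L-x_n)$ violates only the first, the equal split $C(L)/N$ violates only the second, and each has PoA $1$.

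**Remark 3.** The lower bound of [6] for ILB already holds in the present model, with prices $aL^b$. We recall such an instance. Let $s=1/(1+\sqrt{b+1})$, and arrange the slots in a $K$-ary tree of depth $J$. A slot at depth $j$ carries load $\ell_j$ and has price $\pi_j$ at that load, where

$$Ks\ell_{j+1}=(1-s)\ell_j,\qquad \pi_{j+1}(1+bs)=\pi_j\big(1+b(1-s)/K\big).$$

Each slot at depth $j\ge1$ has one consumer, who may use only that slot and its parent and puts $s\ell_j$ on each. Inflexible consumers supply the remaining load at the root and the leaves. Each flexible consumer's two marginal bills are equal, so this is an NE.

Since $(1-s)/s=1+bs$, the costs of all levels become equal as $K\to\infty$. Moving every flexible consumer entirely to its own slot multiplies the load on each inner level by $2s$. Letting $K\to\infty$ and then $J\to\infty$ gives the ratio $(2s)^{-(b+1)}$.

### C. Non-integer Exponents

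Consider a price $aL^\beta+c$ with real $\beta\ge1$. Write $\beta+1=k+\theta$, with $k$ an integer and $0\le\theta<1$. Let $\xi_n^{(k)}$ be the CMPB bill for the cost $L^k$, and charge

$$aL^\theta\xi_n^{(k)}(\mathbf x)+cx_n.\tag{6}$$

**Proposition 5.** *On the class $\{aL^\beta+c:a>0,\ c\ge0,\ 1\le\beta\le b\}$, the scheme (6) is admissible and has PoA at most $(1+o(1))\alpha_b$ as $b\to\infty$. Every admissible scheme has PoA at least $\alpha_b$ on this class.*

*Proof:* Appendix E.

## IV. Asynchronous Load-Shifting Algorithm with a Central Unit

Under CMPB, a central unit needs to broadcast only the $H$ marginal prices. Fix a quantum $\eta>0$. Let $\omega(\eta)$ be the largest change in any $m^h$ on $[0,\max_nE_n]^N$ when one load changes by at most $\eta$. Uniform continuity gives $\omega(\eta)\to0$ as $\eta\to0$.

**Algorithm 1.**

1. Start from any feasible profile. The central unit broadcasts $(m^h)_h$.
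2. Any one consumer moves $\eta$ from a slot $h$ to a slot $k$, provided that the move is feasible and $m^h-m^k>2\omega(\eta)$.
3. The central unit updates the two prices. Return to Step 2 until no move is possible.

**Proposition 6.** *Each move lowers the mover's bill, and Algorithm 1 terminates for every order of moves. As $\eta\to0$, the largest distance from a terminal profile to the set of NEs tends to zero.*

*Proof:* Appendix F.

## V. Random-Phase Gradient Algorithm without a Central Unit

The price (2) is not a function of the total load alone. Its integrand, however, depends only on the sums $S_j=\sum_nz_n^j$, through Newton's identity $dG_d=\sum_{j=1}^dS_jG_{d-j}$. Suppose the prices have degree at most $b$ and the consumers communicate over a connected graph.

**Algorithm 2.** Start from any feasible profile. In round $t$, with step size $\gamma(t)>0$:

1. Each consumer draws a fresh phase for every slot.
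2. The sums $S_1,\dots,S_{b+1}$ of every slot are accumulated and distributed along a spanning tree.
3. Each consumer computes an estimate $\tilde m^h$ by replacing the expectation in (2) with the real part of its integrand.
4. Each consumer sets $\mathbf q_n(t+1)=[\mathbf q_n(t)-\gamma(t)\tilde{\mathbf m}]_{\mathcal Q_n}$.

Every consumer thus follows a bounded, unbiased estimate of the gradient of its own bill. Let $\Gamma$ be a bound on $\sqrt N\|\tilde{\mathbf m}\|_2$, and let $D$ be the diameter of $\prod_n\mathcal Q_n$.

**Proposition 7.** *The $\gamma$-weighted average $\bar{\mathbf q}$ of the first $T$ profiles satisfies*

$$\mathbb E\,\mathcal C(\bar{\mathbf q})\le\alpha_b\left(\mathcal C^*+\frac{D^2+\Gamma^2\sum_{t\le T}\gamma(t)^2}{2\sum_{t\le T}\gamma(t)}\right).$$

*Proof:* Appendix F.

The error vanishes if $\sum\gamma(t)=\infty$ and $\sum\gamma(t)^2<\infty$. We do not claim that the iterates converge, or that the NE is unique.

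## VI. Numerical Results

The table evaluates the formulas in Remark 3 and Proposition 4, with rounding.

| Degree $b$ | 1 | 2 | 3 | 4 | 8 |
|---|---|---|---|---|---|
| ILB, lower bound for prices $aL^b$ | 1.46 | 2.55 | 5.06 | 11.09 | 512 |
| CMPB, exact PoA for prices $aL^b$ | 1.125 | 1.25 | 1.36 | 1.47 | 1.88 |
| CMPB, exact PoA for all prices of degree $\le b$ | 1.33 | 1.63 | 1.90 | 2.15 | 3.08 |

The last two rows are optimal. These are worst-case values, and they do not imply an improvement on every instance.

## VII. Conclusions

For polynomial prices, CMPB removes the entire worst-case loss caused by the market power of large consumers, while recovering the cost of every slot from its users. No admissible scheme can reduce the loss that remains. Three questions are left open: the exact optimum for non-integer exponents, the optimum for fixed $N$, and whether nonconvex bills can do better.

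## Appendix

### A. Proof of Proposition 1

Replacing each $\phi_n$ by $-\phi_n$ conjugates the integrand of (2), so $m_d$ is real. The modulus of the integrand is at most $(\sum_n\sqrt{x_n})^{2d-2}$, and $\Pr(S=0)=0$ for $\mathbf x\ne\mathbf 0$. Dominated convergence shows that $m_d$ is continuous, with polynomial growth.

*A transform.* For a function or measure $f$ on $\mathbb R_+^N$ and $\mathbf r\in(0,\infty)^N$, put

$$\hat f(\mathbf r)=\int\prod\nolimits_nr_n^{-1}e^{-x_n/r_n}\,f(d\mathbf x),\qquad R=\sum\nolimits_nr_n.$$

For a function, $\hat f$ is its mean when the $x_n$ are independent exponentials with means $r_n$. The $z_n$ are then independent circular complex Gaussians with variances $r_n$.

Write $\varphi\succeq0$ if $\varphi$ is the everywhere finite transform of a nonnegative measure. We use four facts.

**(T1)** Integrating from $0$ to $x_n$ multiplies the transform by $r_n$. For a measure, this operation is convolution with Lebesgue measure on the $n$th half-axis. Hence multiplication by a polynomial with nonnegative coefficients preserves $\succeq0$.

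**(T2)** Multiplying $f$ by $x_n$ changes its transform to $r_n\hat f+r_n^2\partial_n\hat f$.

**(T3)** Let $f$ be continuous with polynomial growth. By uniqueness of Laplace transforms, $\hat f$ determines $f$, and $\hat f\succeq0$ implies $f\ge0$. Moreover, $r_n\partial_n\hat f$ is the transform of the distribution $x_n\partial_nf$, where $f$ is extended by zero. So $\partial_n\hat f\succeq0$ implies $\partial_nf\ge0$ as a distribution in the open orthant. By continuity, $f$ is then nondecreasing in $x_n$ on $\mathbb R_+^N$.

**(T4)** We have $1/R\succeq0$ and $\Phi_n:=r_n/R-r_n^2/R^2\succeq0$.

To prove (T4), give $\mathbf x_{-n}$ Lebesgue measure, and conditionally give $x_n$ the law of $|\sum_{k\ne n}z_k|^2$. Under the Gaussian law, this squared modulus is exponential with mean $R-r_n$. The transform of the measure is therefore

$$r_n^{-1}\big(1+(R-r_n)/r_n\big)^{-1}=1/R.$$

The second assertion follows from (T2). The positivity of $1/R$ goes back to Szegő; see [13].

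*Budget balance.* Under the Gaussian law, $\mathbf z=(S/R)\mathbf r+\mathbf w$, where $\mathbf w$ is circular Gaussian and independent of $S$. Since $G_d$ is a holomorphic polynomial, $\mathbb E[G_d(\mathbf z)\mid S]=G_d(\mathbf r)S^d/R^d$. Also $\mathbb E|S|^{2d-2}=(d-1)!R^{d-1}$. Thus

$$\hat m_d=d!\,G_d(\mathbf r)/R.\tag{7}$$

The multinomial theorem gives $\widehat{L^d}=d!\,G_d$. By (T1), $\sum_n\hat\xi_n=R\hat m=\hat C$, which proves (A1).

*The bounds.* The coefficient $c_\nu$ of $\mathbf r^\nu$ in $RG_{d-1}$ is the number of nonzero entries of $\nu$, so $1\le c_\nu\le d$. The transforms of $m_d-L^{d-1}$ and $dL^{d-1}-m_d$ are

$$(d-1)!\sum_{|\nu|=d}(d-c_\nu)\frac{\mathbf r^\nu}R\qquad\text{and}\qquad d!\sum_{|\nu|=d}(c_\nu-1)\frac{\mathbf r^\nu}R.$$

Both are $\succeq0$ by (T1) and (T4), which proves (4).

*Monotonicity.* Let $F=d!\,G_d$ and $P=(d-1)!\,G_{d-1}$. Applying (T2) to $L^d=\sum_jx_jL^{d-1}$ gives

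$$F=RP+\sum\nolimits_jr_j^2\partial_jP.\tag{8}$$

Divide by $R^2$, substitute $r_j^2/R^2=r_j/R-\Phi_j$, and use $\sum_jr_j\partial_jP=(d-1)P$. This yields

$$F/R^2=dP/R-\sum\nolimits_j\Phi_j\partial_jP.$$

Comparing coefficients gives $\partial_nF=d(P+r_n\partial_nP)$. Therefore

$$\partial_n\hat m_d=\frac{\partial_nF}R-\frac F{R^2}=\frac{d\,r_n\partial_nP}R+\sum\nolimits_j\Phi_j\,\partial_jP\succeq0.$$

By (T3), $m_d$ is nondecreasing in $x_n$. Together with (3) and (4), this gives (A2), (A3) and nonnegativity.

*Uniqueness.* A common marginal price $\mu$ of an admissible scheme satisfies $0\le\mu(\mathbf x)\le C(L+1)$ by convexity and (A1). Its transform thus exists, and (A1) and (A2) force $R\hat\mu=\hat C$. Hence $\mu=m$. ∎

### B. Proof of Proposition 2

Symmetry is clear from (2). By linearity it suffices to treat $C=L^d$ with $d\ge2$.

*Property 1.* Since $m$ is monotone, a group's total bill does not increase when all other loads are set to zero. It then equals $C(L')$. The same argument for the complementary group gives the upper bound.

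For the other properties, integrate the measure in (T4) $j\ge1$ times in $x_n$. This shows that $r_n^j/R$ is the transform of

$$u_{n,j}(\mathbf x)=\mathbb E\big[V_n^{j-1}\mathbf 1\{V_n>0\}\big]/(j-1)!,\qquad V_n=x_n-|S-z_n|^2.$$

The probabilities $u_{n,1}$ are those in Rayleigh's theorem on planar random walks [14].

*Property 2.* By (7),

$$\hat\xi_1-\hat\xi_2=d!\sum_{j=1}^{d+1}G_{d+1-j}(r_3,\dots,r_N)\,\frac{r_1^j-r_2^j}R.$$

The factors $G_{d+1-j}$ correspond to integrations in $x_3,\dots,x_N$ only. By continuity of the bills, it suffices to show $u_{1,j}\ge u_{2,j}$ when $x_1>x_2>0$.

Condition on $w=z_3+\dots+z_N$ and fix $v\ge0$. We claim that $\Pr(V_1>v)\ge\Pr(V_2>v)$. We may assume that the latter is positive, so $w\ne0$. Put $a=\sqrt{x_1}$, $c=\sqrt{x_2}$ and $y=v+|w|^2$. The two probabilities are

$$\Pr\Big(\cos\phi<-\frac{y-a^2+c^2}{2c|w|}\Big)\qquad\text{and}\qquad\Pr\Big(\cos\phi<-\frac{y+a^2-c^2}{2a|w|}\Big).$$

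Positivity of the second gives $y+a^2-c^2<2a\sqrt y$, and so $y<(a+c)^2$. The last inequality is equivalent to $(y-a^2+c^2)/c<(y+a^2-c^2)/a$, which proves the claim.

*Property 3.* Put $b=d-1$. By (8), the transform of $m_d-L^b$ is

$$b!\sum_{|\nu|=b}\sum_n\nu_n\mathbf r^\nu\,\hat u_{n,1}.$$

The integrations corresponding to $\mathbf r^\nu$ have total mass $\mathbf x^\nu/\nu!$. Hence, almost everywhere,

$$m_d(\mathbf x)-L^b\le bL^b\sup u_{n,1}(\mathbf y),$$

where the supremum is over $n$ and all $\mathbf y\le\mathbf x$ that differ from $\mathbf x$ in at most $b$ coordinates.

If $\max_kx_k<sL$, then $y_n<sL$ and $\sum_{k\ne n}y_k\ge(1-ds)L$. As $s\to0$, Lindeberg's theorem shows that $(S-z_n)/\sqrt L$, formed from $\mathbf y$, converges to a standard complex Gaussian. So the supremum tends to zero uniformly. By continuity and (4), $m_d/L^b\to1$. Finally, $(L-x_n)^b\le\xi_n/x_n\le m_d(\mathbf x)$. ∎

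### C. Proof of Proposition 3

*Upper bound.* Let $X_h$ be the total loads at an NE of CMPB, and let $Y_h$ be those at an optimum. All consumers face the same marginal prices, so their first-order conditions add up to

$$\sum\nolimits_hm^h(Y_h-X_h)\ge0.\tag{9}$$

For slots with $Y_h<X_h$, put $u_h=p_h(X_h)(X_h-Y_h)>0$. If there are none, the NE is optimal. For slots with $Y_k>X_k$, put $v_k=C_k'(X_k)(Y_k-X_k)$. Let $U=\sum u_h$ and $V=\sum v_k$. By (4) and (9), $V\ge U>0$.

For each pair $(h,k)$ with $v_k>0$, define

$$\tilde C_1(L)=\frac{v_k}VC_h\big((X_h-Y_h)L\big),\qquad\tilde C_2(L)=\frac{u_h}UC_k\big((Y_k-X_k)L\big).$$

Their prices belong to $\mathcal P$. At $\tilde X_1=X_h/(X_h-Y_h)$ and $\tilde X_2=X_k/(Y_k-X_k)$ we have

$$\tilde p_1(\tilde X_1)=u_hv_k/V\le u_hv_k/U=\tilde C_2'(\tilde X_2).$$

So (5) with $\Delta=1$ gives

$$\frac{v_k}VC_h(X_h)+\frac{u_h}UC_k(X_k)\le\rho\Big[\frac{v_k}VC_h(Y_h)+\frac{u_h}UC_k(Y_k)\Big].$$

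Sum over all pairs. Each slot that occurs receives total weight one. Every other slot has $X_h\le Y_h$, and $\rho\ge1$. Hence $\mathcal C(\mathbf q)\le\rho\,\mathcal C^*$.

*An averaging claim.* Fix a cost $C$ and $X>0$. For admissible bills in this slot, let $A_n=x_n\partial_n^-\xi_n(\mathbf x)$, with $A_n=0$ if $x_n=0$. Convexity gives $A_n\ge\xi_n$. We claim that, for large $N$, some $\mathbf x\in(\{0\}\cup[1/N,1])^N$ satisfies

$$|L-X|+\sum\nolimits_nA_n-C(L)\le\varepsilon_N,\tag{10}$$

where $\varepsilon_N\to0$ does not depend on the bills.

Draw the $x_n$ independently with density $X/(t^2N\ln N)$ on $[1/N,1]$, and put the remaining mass at zero. This is a random version of the harmonic demand profiles used for serial cost sharing in [9]. We have

$$\mathbb EL=X,\qquad\operatorname{Var}L\le X/\ln N,\qquad\mathbb Ee^L\le e^{2X}.$$

For fixed $\mathbf x_{-n}$, the function $\xi(t)=\xi_n(t,\mathbf x_{-n})$ is Lipschitz on $[1/N,1]$, and

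$$\int_{1/N}^1\frac{t\xi'(t)-\xi(t)}{t^2}\,dt=\Big[\frac{\xi(t)}t\Big]_{1/N}^1\le C\Big(1+\sum\nolimits_{k\ne n}x_k\Big).$$

Summing over $n$ and using (A1),

$$\mathbb E\Big[\sum\nolimits_nA_n-C(L)\Big]\le\frac X{\ln N}\,\mathbb EC(L+1)=O(1/\ln N).$$

The left side of (10) therefore has mean $O(1/\sqrt{\ln N})$, which proves the claim.

*Lower bound.* Fix $p_1,p_2,X_1,X_2,\Delta$ as in (5), and let $\Lambda=\{j/N^2:1\le j\le2N^2\}$. Create one shared slot with cost $C_1$. For every consumer and every $(s,w)\in\Lambda^2$, create a separate slot with cost $wC_2(L/s)$. Let the scheme choose its bills for this list of prices.

Take $\mathbf x$ from (10) for the shared slot, with $X=X_1$. Consumers with $x_n=0$ receive zero demand. For each other consumer, round $x_n/X_1$ down to $s_n\in\Lambda$, and round $A_n/C_1(X_1)$ up to $w_n\in\Lambda$. For large $N$ this is possible with errors of at most $N^{-2}$. Thus $\sum s_n\to1$ and $\sum w_n\to1$.

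Give consumer $n$ the demand $x_n+s_nX_2$. Allow it to use only the shared slot, up to $x_n$, and its own slot with parameters $(s_n,w_n)$. By (A1) and (A2), it pays the whole cost of the latter.

Consider the profile in which it puts $x_n$ on the shared slot. It can deviate only by moving load to its own slot, where its marginal bill is

$$\frac{w_n}{s_n}C_2'(X_2)\ge\frac{A_n}{x_n}\cdot\frac{C_2'(X_2)}{p_1(X_1)}\ge\partial_n^-\xi_n(\mathbf x).$$

By convexity, the profile is an NE. Moving $s_n\Delta\le x_n$ for every consumer is feasible. The PoA is therefore at least

$$\frac{C_1(L)+C_2(X_2)\sum w_n}{C_1(L-\Delta\sum s_n)+C_2(X_2+\Delta)\sum w_n},$$

which tends to the ratio in (5) as $N\to\infty$. ∎

### D. Proofs of Lemma 1 and Proposition 4

The inequality in Lemma 1 is affine in $\mu$, so we check the endpoints. For $\mu=C'(X)$, it follows from convexity and $\alpha_b\ge1$. For $\mu=p(X)$, linearity, homogeneity and continuity reduce it to

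$$1-Y+Y^{j+1}\ge1/\alpha_b\qquad(0\le j\le b).$$

The left side is at least $1$ if $Y\ge1$. It is at least $1-Y+Y^{b+1}$ if $Y\le1$. This proves the lemma.

For part 1 of the proposition, add the lemma's inequalities for the two slots of (5), with $\mu=p_1(X_1)$ and $\mu=C_2'(X_2)$. This gives $\rho\le\alpha_b$. Conversely, take $p_1=L^b$, $p_2=1+aL^b$, $X_1=1$ and $X_2=0$. As $a\to0$, the ratio tends to $1/((1-\Delta)^{b+1}+\Delta)$, whose maximum is $\alpha_b$.

For part 2, normalize so that $X_1+X_2=1$ and $p_1(X_1)=1$. The constraint becomes $y:=p_2(X_2)\ge1/(b+1)$. If $y\ge1$, shifting load to the second slot does not reduce the cost. Otherwise the best $\Delta$ gives the ratio

$$(X_1+yX_2)(X_1+y^{-1/b}X_2)^b.$$

Write $y=1-\lambda+\lambda/(b+1)$ and $w=\lambda X_2$. The first factor equals $1-bw/(b+1)$. By convexity of $y^{-1/b}$, the second is at most $(1-w+w(b+1)^{1/b})^b$, with equality at $\lambda=1$. ∎

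### E. Proof of Proposition 5

The lower bound in Appendix C and the example in Appendix D apply unchanged to real exponents. It remains to analyze (6).

Put $d=\beta+1$, and first take $a=1$ and $c=0$. Conditions (A1) and (A2) and continuity are immediate. The marginal bill is

$$\mu_n=L^\theta\big(m_k+\theta\xi_n^{(k)}/L\big),$$

with $\mu_n=0$ at $\mathbf x=\mathbf 0$. Both $\xi_n^{(k)}/x_n$ and $x_n/L$ are nonnegative and nondecreasing in $x_n$. Hence so is $\mu_n$, which gives (A3).

We next show that

$$(k+1)\xi_n^{(k)}\le m_{k+1}\le Lm_k+L^k.\tag{11}$$

The first difference has transform $(k+1)!\,(G_{k+1}-r_nG_k)/R\succeq0$. By (T2) and (8), the second has transform $k!\,G_k\sum_j\Phi_j\succeq0$.

Let

$$\delta_\beta=\frac1{\alpha_\beta}-\frac2{\beta+2}=\beta\Big(\frac1{\beta+2}-(\beta+1)^{-1-1/\beta}\Big).$$

This is positive, because $(\beta+1)^{1/\beta}>1+\ln(\beta+1)/\beta\ge1+1/(\beta+1)$. It is also continuous and asymptotic to $(\ln\beta)/\beta$. Hence $t=\max_{1\le\beta\le b}1/\delta_\beta$ satisfies $t\ge12$ and $t\sim\alpha_b$.

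We claim that, for load vectors $\mathbf x,\mathbf y$ with totals $X,Y$,

$$X^d\le(t+2)Y^d+t\sum\nolimits_n\mu_n(\mathbf x)(x_n-y_n).\tag{12}$$

The case $X=0$ is trivial, so normalize to $X=1$. By (11), each $\mu_n$ lies between $m_k$ and $M=m_k+\theta(m_k+1)/(k+1)$. By (4), $1\le M\le d$. Also $m_k=M-\theta(M+1)/(d+1)$. It therefore suffices to prove

$$(t+2)Y^d+t\Big[M(1-Y)-\frac{M+1}{d+1}\Big]\ge1.$$

This is affine in $M$. At $M=1$, the left side is at least $t\delta_\beta\ge1$. At $M=d$, the inequality reads

$$(t+2)Y^d+\beta(t-1/\beta)\ge tdY.$$

It follows from the weighted arithmetic–geometric mean inequality, since

$$(t+2)(t-1/\beta)^\beta\ge(t+2)\,t^\beta(1-1/t)\ge t^d.$$

This proves (12). Its analogue for the linear cost, $X\le(t+2)Y+t(X-Y)$, is immediate. Multiply the two inequalities by $a$ and $c$ and sum over the slots, with $\mathbf x$ taken from an NE and $\mathbf y$ from an optimum. The first-order conditions make the total marginal term nonpositive. Thus the PoA is at most $t+2$. ∎

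### F. Proofs of Propositions 6 and 7

A move of Algorithm 1 saves at least $\eta(m^h-\omega)$ and costs at most $\eta(m^k+\omega)$, so it lowers the bill.

Only finitely many profiles are reachable, so termination follows if there is no cycle. We use a maximum argument familiar from load-balancing games [15]. Suppose there is a cycle. Let $\mu$ be the highest price attained during it by a slot whose loads change, and let slot $k$ attain it. This slot must receive load during the cycle.

Consider its last receipt before it attains $\mu$, going back cyclically. By monotonicity, its price just after that receipt is at least $\mu$, so just before it is at least $\mu-\omega$. The sending slot then had a price above $\mu+\omega$, a contradiction.

Now let terminal profiles converge to $\mathbf q$ as $\eta\to0$. If $\mathbf q$ is not an NE, some consumer has slots $h,k$ with $q_n^h>q_n^{h,\min}$, $q_n^k<q_n^{k,\max}$ and $m^h>m^k$. By continuity, a move is possible at the terminal profiles with small $\eta$, again a contradiction. Compactness gives Proposition 6.

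For Proposition 7, let $\mathbf y$ be an optimal profile. Projection is nonexpansive, so

$$\|\mathbf q(t+1)-\mathbf y\|_2^2\le\|\mathbf q(t)-\mathbf y\|_2^2-2\gamma(t)\sum\nolimits_h\tilde m^h\big(q_\Sigma^h(t)-y_\Sigma^h\big)+\gamma(t)^2\Gamma^2.$$

Given $\mathbf q(t)$, the mean of $\tilde m^h$ is $m^h$. By (4) and Lemma 1, the conditional mean of the sum is at least $\mathcal C(\mathbf q(t))/\alpha_b-\mathcal C^*$. Take expectations, telescope as in [16], and use the convexity of $\mathcal C$. ∎
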